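# The Exact Intermediate Dimension and Single-Point Cost of the Bamberger–Krahmer Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamberger and Krahmer embed $p$ points of $\mathbb R^N$ by a subsampled randomized Walsh–Hadamard transform $A$, followed by a dense sign matrix $G$. We determine, up to absolute constants, how many rows $A$ needs for distortion $\epsilon$ and failure probability $\eta\le 1/4$. If $k=\log(p/\eta)\le N$, the answer is
$$\epsilon^{-2}k\Big(\log\frac1\eta+\min\Big\{\log p,\ \log k\,\log\frac{eN}{k}\Big\}\Big).$$
The upper bound rests on a restricted isometry estimate that loses no logarithm in the distortion. For fixed $\epsilon,\eta,\alpha$ and $N^\alpha\le\log p\le N^{1-\alpha}$, the factor $(\log N)^4$ in the construction thus improves to $(\log N)^2$ and no further. In this range, the embedding $GA$ can be applied to a single point by a linear circuit of size $\mathcal O(N\log N)$ if and only if $\log p=\mathcal O(\sqrt N)$.

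## 1 Introduction – Composed Johnson-Lindenstrauss Embeddings

A Johnson-Lindenstrauss embedding is a random linear map that nearly preserves the lengths of finitely many prescribed vectors. We use the notation of Bamberger and Krahmer [3].

**Definition 1.1.** A random matrix $B$ with $N$ columns is a *$(p,\epsilon,\eta)$-JLE* if, for every set $E$ of $p$ points in $\mathbb R^N$,
$$\mathbb P\Big(\big|\|Bx\|_2^2-\|x\|_2^2\big|\le\epsilon\|x\|_2^2\ \text{ for all }x\in E\Big)\ge1-\eta .$$

We do not require $B$ to have fewer rows than columns.

Let $N=2^d$. The construction of [3] uses the following matrices, of which the random ones are independent.

- $H$ is the Walsh–Hadamard matrix, with entries $H_{\omega,t}=(-1)^{\omega\cdot t}$ for $\omega,t\in\mathbb F_2^d$.
- $D$ is a diagonal matrix of independent uniform signs.
- $R\in\mathbb R^{n\times N}$ selects coordinates $\omega_1,\dots,\omega_n$ uniformly with replacement.
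- $G\in\mathbb R^{m\times n}$ has independent uniform entries $\pm m^{-1/2}$.

The embedding is $GA$, where
$$A=n^{-1/2}RHD .$$
We call $n$ the *intermediate dimension*. Throughout, $k=\log(p/\eta)$, logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

## 2 Goals for the Analysis of the Composition

In [3], the dimensions are $m=\Theta(\epsilon^{-2}k)$ and $n=\Theta(\epsilon^{-2}k(\log N)^4)$. For fixed $\epsilon$ and $\eta$, a single point is then transformed in time $\mathcal O(N\log N)$ if $\log p\le N^{1/2-\delta}$ with fixed $\delta>0$. At $\log p=\Theta(\sqrt N)$, the time is $\mathcal O(N(\log N)^4)$. We ask how far these bounds can be improved.

1. **Intermediate dimension.** What is the smallest admissible $n$, as a function of all four parameters $N,p,\epsilon,\eta$?
2. **The second factor.** Can it compensate for a smaller $n$?
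3. **Transformation of a single point.** For which $p$ can $GA$ be applied in $\mathcal O(N\log N)$ operations, if every linear algorithm is allowed?

## 3 Existing Bounds for the Intermediate Dimension

A matrix $\Phi$ has the *$(s,\delta)$-RIP* (restricted isometry property) if $\big|\|\Phi x\|_2^2-1\big|\le\delta$ for all $s$-sparse unit vectors $x$. Most bounds for $A$ are derived from this property through the following result.

**Theorem 3.1 (Krahmer, Ward [11]).** If $\Phi$ has the $(s,\epsilon/4)$-RIP with $s\ge40\log(4p/\eta)$, then $\Phi D$ is a $(p,\epsilon,\eta)$-JLE.

For fixed $\eta$, the following orders of $n$ are known to suffice.

| Source | Sufficient number of rows |
|---|---|
| Rudelson, Vershynin [16], with [11] | $\epsilon^{-2}k(\log N)^4$ |
| Haviv, Regev [9], with [11] | $\epsilon^{-2}\log^2(1/\epsilon)\,k\log^2(k/\epsilon)\log N$ |
| Cohen, Nelson, Woodruff [8] | $\epsilon^{-2}k\,(k+\log(1/\epsilon))$ |

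In the other direction, Błasiok, Lopatto, Luh, Marcinek and Rao [5] showed that the RIP of order $s$ requires $\Omega(s\log s\log(N/s))$ random rows of $H$, for a wide range of $s$. They find indicator vectors of subspaces in the kernel by a second moment argument. Such vectors also give lower bounds for JLEs; see Bamberger, Krahmer and Ward [4]. Our lower bound uses the same examples, with a tilted second moment that captures $\epsilon$ and $\eta$ as well.

Our upper bound also builds on earlier ideas. Separating the measurements by magnitude is due to Bourgain [6] and to Haviv and Regev [9]. Zhang [17] bounds covering numbers by counting the mistakes of an entropy-based descent. We also recall a recent preprint by Burstein, Iosevich and Krause in which entropic descent yields $s\log s\log(eN/s)$ rows for fixed $\delta$. We could not consult it and do not rely on it. We claim neither the descent idea nor the fixed-$\delta$ case of Theorem 4.2 as new.

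To obtain exactly $\delta^{-2}$, we use the descent only to locate level sets, and treat the values on these sets by the contraction principle. We also encode the descent at a cost that does not depend on the number of rows.

## 4 Main Results

Put
$$\nu=\log\frac1\eta+\min\Big\{\log p,\ \log k\,\log\frac{eN}{k}\Big\}.$$

**Theorem 4.1.** Let $p\ge1$, $\epsilon\in(0,1)$, $\eta\in(0,\frac14]$ and $k\le N$.

(a) If $n\ge C\epsilon^{-2}k\nu$, then $A$ is a $(p,\epsilon,\eta)$-JLE.

(b) If $n\le c\,\epsilon^{-2}k\nu$, then $A$ is not a $(p,\epsilon,\eta)$-JLE.

(c) If $n\le c\,k\nu$, there is a set of $p$ nonzero points that meets $\ker A$ with probability greater than $\eta$.

The main ingredient of (a) holds for all real bounded orthonormal systems.

**Theorem 4.2.** Let $a_1,\dots,a_n$ be independent copies of a random vector $a\in\mathbb R^N$ with $\mathbb E aa^T=I$ and $\|a\|_\infty\le K$. Let $1\le s\le N$ and $\delta,\eta\in(0,1)$. If
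$$n\ge C\delta^{-2}K^2s\Big(\log(2K^2s)\log\frac{eN}{s}+\log\frac1\eta\Big),$$
then the matrix with rows $n^{-1/2}a_i^T$ has the $(s,\delta)$-RIP with probability at least $1-\eta$.

By Theorem 4.1(c), no second factor can help when $n\le ck\nu$, even if it depends on $A$. For factors of the kind used in [3], the full lower bound carries over.

**Corollary 4.3.** Let $\epsilon\le\frac14$, $\eta\le\frac18$ and $k\le N/2$. If $m\ge C\epsilon^{-2}k$ and $n\ge C\epsilon^{-2}k\nu$, then $GA$ is a $(p,\epsilon,\eta)$-JLE. Conversely, let $B$ be any $(1,\epsilon,\frac12)$-JLE independent of $A$. If $BA$ is a $(p,\epsilon,\eta)$-JLE, then $n\ge c\,\epsilon^{-2}k\nu$.

*Proof.* Replacing $\eta$ by $\eta/4$ or $2\eta$ changes $k$ and $\nu$ by at most constant factors. Under the first hypothesis, $G$ and $A$ are therefore $(p,\epsilon/3,\eta/4)$-JLEs, by [1] and Theorem 4.1(a). The product of two independent such matrices is a $(p,\epsilon,\eta)$-JLE [3, Lemma 3.1].

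For the converse, condition on a value of $A$ that distorts the squared norm of some $x\in E$ by more than $3\epsilon$. With probability at least $\frac12$, the matrix $B$ preserves $\|Ax\|_2^2$ up to a factor $1\pm\epsilon$. Then $BA$ fails on $x$, because
$$(1+3\epsilon)(1-\epsilon)\ge1+\epsilon,\qquad(1-3\epsilon)(1+\epsilon)\le1-\epsilon .$$
Hence $A$ is a $(p,3\epsilon,2\eta)$-JLE, and Theorem 4.1(b) applies. ∎

A *linear circuit* is a sequence of gates, each forming a real linear combination of two inputs or earlier gates. Its size is the number of gates. The coefficients are unrestricted, and the circuit may depend on the realization of $GA$.

**Theorem 4.4.** Fix $\epsilon\in(0,\frac14]$, $\eta\in(0,\frac18]$ and $\alpha\in(0,\frac12)$. Let $N\to\infty$ with $N^\alpha\le\log p\le N^{1-\alpha}$. The implied constants below depend only on $\epsilon,\eta,\alpha$.

(a) There are $m=\Theta(\log p)$ and $n=\Theta(\log p\,(\log N)^2)$ such that $GA$ is a $(p,\epsilon,\eta)$-JLE, and every realization has a linear circuit of size $\mathcal O\big((N+(\log p)^2)\log N\big)$.

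(b) Let $m\le N$ and $n$ be any dimensions for which $GA$ is a $(p,\epsilon,\eta)$-JLE. With probability $1-o(1)$, every linear circuit computing $x\mapsto GAx$ has size $\Omega\big((\log p)^2\log N\big)$.

At $\log p=\Theta(\sqrt N)$, the cost therefore drops from $\mathcal O(N(\log N)^4)$ to $\Theta(N\log N)$. The $\mathcal O(N\log N)$ bounds of Ailon and Liberty [2] and of Jain et al. [10] do not reach this value of $p$.

## 5 The Intermediate Dimension I – Lower Bound

### 5.1 Undersampled Affine Subspaces

Fix integers $r\ge1$ and $w\ge0$ with $r+w\le d$, and put $s=2^r$. Write $\omega\in\mathbb F_2^d$ as $(z,y,y')$ with $z\in\mathbb F_2^r$ and $y\in\mathbb F_2^w$. For $M\in\mathbb F_2^{r\times w}$ and $v\in\mathbb F_2^r$, define the unit vector
$$x_{M,v}=s^{-1/2}\sum_{t\in\mathbb F_2^r}(-1)^{v\cdot t}\,e_{(t,M^Tt,0)} .$$
Then $(Hx_{M,v})_\omega=\sqrt s\,I_{M,v}(\omega)$, where $I_{M,v}$ is the indicator of $\{z=My+v\}$. Consequently,
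$$\|ADx_{M,v}\|_2^2=\frac sn Z_{M,v},\qquad Z_{M,v}=\sum_{i=1}^nI_{M,v}(\omega_i)\sim\mathrm{Bin}(n,1/s).\tag{1}$$

Let $E_w$ consist of all vectors obtained from the $x_{M,0}$ by changing signs of coordinates. This set has at most $2^{s+rw}$ elements. It contains $Dx_{M,v}$ for every $D$, $M$ and $v$.

**Lemma 5.1.** Let $\lambda\ge1600$. Call $(M,v)$ *deficient* if
$$Z_{M,v}=0\quad\text{in the case }n\le\lambda s,\qquad \frac snZ_{M,v}\le1-\frac14\sqrt{\frac{\lambda s}{n}}\quad\text{in the case }n>\lambda s .$$

(i) A fixed pair is deficient with probability at least $\frac12e^{-4\lambda}$.

(ii) If $\lambda\le r(w+1)/360$, some pair is deficient with probability at least $\frac34$.

*Proof.* Put $\mu=n/s$ and $\theta=\min\{1,\sqrt{\lambda/\mu}\}$. Consider the probability densities
$$L_{M,v}=\prod_{i=1}^n\frac{1-\theta I_{M,v}(\omega_i)}{1-\theta/s}.$$
Under the density $L_{M,v}$, the count $Z_{M,v}$ is binomial with success probability
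$$\frac{1-\theta}{s-\theta}\le\frac{1-\theta/2}{s}.$$
If $\theta=1$, the count vanishes. Otherwise, by Chebyshev's inequality, it exceeds $(1-\theta/4)\mu$ with probability at most $16/(\theta^2\mu)=16/\lambda$. In both cases,
$$\mathbb E\big[L_{M,v}\mathbf 1_{(M,v)\text{ deficient}}\big]\ge0.99.\tag{2}$$

For two pairs, let $X$ be the positive part of $s\operatorname{Cov}(I_{M,v},I_{M',v'})$. Since $\theta^2n\le\lambda s$ and $s\ge2$,
$$\mathbb E\,L_{M,v}L_{M',v'}=\Big(1+\frac{\theta^2\operatorname{Cov}(I_{M,v},I_{M',v'})}{(1-\theta/s)^2}\Big)^n\le e^{4\lambda X}.\tag{3}$$
As $X\le1$, part (i) follows from (2), (3) and the Cauchy–Schwarz inequality.

For (ii), choose the two pairs independently and uniformly. Then $[M-M'\mid v-v']$ is a uniform $r\times(w+1)$ matrix. Let $\rho$ be its rank, and put
$$h=\min\{r,w+1\},\qquad b=\max\{r,w+1\},\qquad j=h-\rho .$$
If the system $(M-M')y=v-v'$ has no solution, then $X=0$. If it has one, then $\rho\le w$ and $X=2^{-\rho}-2^{-r}$. Thus $X=0$ for $j=0$, and $X\le2^{j-h}$ for $j\ge1$.

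Let $j\ge 1$. We have $h/j\le1+h-j$, and $(1+i)^2\le\frac94\,2^i$ for all integers $i\ge0$. Therefore
$$hbX\le\frac94\,\frac{bj^2}{h}\le\frac94\,j(b-h+j).$$
There are at most $4\cdot2^{\rho(r-\rho)}$ subspaces of dimension $\rho$ in $\mathbb F_2^r$. Each contains all $w+1$ columns with probability $2^{-(r-\rho)(w+1)}$. So a given value of $j$ has probability at most $4\cdot2^{-j(b-h+j)}$, and
$$\mathbb E\,e^{hbX/9}\le1+4\sum_{j\ge1}\big(e^{1/4}/2\big)^{j}\le9 .$$
Since $4\lambda\le hb/90$, Jensen's inequality gives $\mathbb Ee^{4\lambda X}\le9^{1/10}<1.25$.

Let $W$ be the average of $L_{M,v}\mathbf 1_{(M,v)\text{ deficient}}$ over all pairs. By (2) and (3),
$$\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{0.99^2}{1.25}>\frac34 .\qquad∎$$

### 5.2 Proof of Theorem 4.1(b) and (c)

First assume $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant. Then $\nu\ge\log k$ is large as well. Choose $s=2^r\in(k/8,k/4]$.

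We shall find $\lambda\ge\max\{1600,c\nu\}$ and a set of at most $p$ unit vectors which, with probability greater than $\eta$, contains $Dx_{M,v}$ for a deficient pair. The set can then be enlarged to exactly $p$ nonzero points. By (1), this proves (c) whenever $n\le\lambda s$, and (b) whenever $n<\lambda s/(16\epsilon^2)$. That suffices, since $\lambda s\ge ck\nu$.

*Case 1: $\log(1/\eta)\ge\nu/2$.* Take $w=0$ and $\lambda=\frac1{16}\log(1/\eta)$. By Lemma 5.1(i), a fixed pair $(M,v)$ is deficient with probability at least $\frac12\eta^{1/4}$.

If $p\ge2^s$, use the set $E_0$. Otherwise $\log p\le k/4$, so $\log(1/\eta)\ge3s$, and we use the single vector $x_{M,v}$. The event $Dx_{M,v}=x_{M,v}$ is independent of $R$ and has probability $2^{-s}\ge\eta^{1/4}$. In both situations the required probability is at least $\frac12\eta^{1/2}$. This exceeds $\eta$, because $\log(1/\eta)$ is large.

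*Case 2: $\log(1/\eta)<\nu/2$.* Here $\log p>\log(1/\eta)$, so $\log p\ge k/2$. Take
$$w=\min\{d-r,\lfloor k/(4r)\rfloor\},\qquad\lambda=r(w+1)/360 .$$
Then $|E_w|\le2^{k/2}\le p$, and
$$r(w+1)\ge\min\{r(d-r+1),k/4\}\ge c\min\Big\{\log k\log\frac{eN}k,\ \log p\Big\}\ge\frac c2\,\nu .$$
Lemma 5.1(ii) gives probability at least $\frac34$.

It remains to treat $k<k_0$. Since $\nu\le k$, a small enough $c$ makes (c) vacuous and ensures $\epsilon^2n\le1/10$ in (b). Take $x=(e_0+e_t)/\sqrt2$ with $t\ne0$. Then $\Sigma=n(\|Ax\|_2^2-1)$ is a sum of $n$ independent uniform signs. By the Paley–Zygmund inequality,
$$\mathbb P(|\Sigma|>\epsilon n)\ge\mathbb P(\Sigma^2>n/10)\ge0.81/3>\tfrac14 .\qquad∎$$

## 6 The Intermediate Dimension II – Upper Bound

In the setting of Theorem 4.2, we necessarily have $K\ge1$. Put $\Lambda=\log(eN/s)$, and let $S=4^J$ be the smallest power of four with $S\ge\max\{4,K^2s\}$.

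For each support of size $s$, take a $\frac14$-net of the corresponding unit sphere with at most $9^s$ points. The union $\mathcal X$ of these nets satisfies
$$\log|\mathcal X|\le4s\Lambda\le4S\Lambda .$$

In Sections 6.1 and 6.2, the vectors $a_1,\dots,a_n\in[-K,K]^N$ are fixed. We write
$$u_i(x)=\langle a_i,x\rangle,\qquad Q=n+\max_{x\in\mathcal X}\sum_{i=1}^nu_i(x)^2 .$$
Note that $|u_i(x)|\le\sqrt S=2^J$ for $x\in\mathcal X$. Sums over $j$ run from $0$ to $J-1$.

### 6.1 Describing the Level Sets

**Lemma 6.1.** There is a probability distribution $\pi$ on the subsets of $\{1,\dots,n\}$ with the following property. For every $x\in\mathcal X$ there are sets $T_0(x),\dots,T_{J-1}(x)$ such that

(i) for each $j$, at most $n/S^2$ indices $i\notin T_j(x)$ satisfy $|u_i(x)|>2^j$;

(ii) $\sum_j4^j|T_j(x)|\le6Q$;

(iii) $\sum_j4^j\log\big(1/\pi(T_j(x))\big)\le CS\Lambda\log S$.

*Proof.* **A potential.** Let $V=\{\pm\sqrt s\,e_l:1\le l\le N\}$. For $z\in\mathbb R^N$, put
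$$y(z)=\frac{\sum_{v\in V}e^{\langle z,v\rangle}v}{\sum_{v\in V}e^{\langle z,v\rangle}},\qquad\Psi_x(z)=\log\Big(\frac1{2N}\sum_{v\in V}e^{\langle z,v\rangle}\Big)-\langle z,x\rangle .$$
Then $\Psi_x(0)=0$.

To bound $\Psi_x$ from below, place mass $|x_l|/\sqrt s$ on $\operatorname{sgn}(x_l)\sqrt s\,e_l$ for each $l$ in the support of $x$. The total mass is $\gamma=\|x\|_1/\sqrt s\le1$. Spread the remaining mass uniformly over $V$. The resulting distribution $q$ has mean $x$, and
$$\sum_vq_v^2=\frac1s+\frac{1-\gamma^2}{2N}.$$
Two applications of Jensen's inequality give
$$\Psi_x(z)\ge-\sum_vq_v\log(2Nq_v)\ge-\log\Big(2N\sum_vq_v^2\Big)\ge-\log\Big(1+\frac{2N}s\Big)\ge-2\Lambda.\tag{4}$$
Since $|\langle a_i,v\rangle|\le\sqrt S$ on $V$, Hoeffding's lemma yields, for real $\tau$,
$$\Psi_x(z+\tau a_i)-\Psi_x(z)\le-\tau\langle a_i,x-y(z)\rangle+\tau^2S/2.\tag{5}$$

**A descent.** Let $i_1,i_2,\dots$ be a sequence in $\{1,\dots,n\}$. Start with $z=0$ and pass through the levels $j=J-1,\dots,0$, carrying $z$ over from one level to the next. At level $j$, call an index $i$ *bad* if, for the current $z$,
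$$|\langle a_i,x-y(z)\rangle|>2^{j-2}.$$

As long as more than $n/S^2$ indices are bad, read the next unread term $i$ of the sequence. If it is bad, replace $z$ by $z\pm2^{j-2}S^{-1}a_i$, with the sign of $\langle a_i,x-y(z)\rangle$. Once at most $n/S^2$ indices are bad, set $z_j=z$ and end the level.

By (5), an update at level $j$ lowers $\Psi_x$ by at least $4^j/(32S)$. Let $t_j$ count these updates. By (4), at all times
$$\sum_j4^jt_j\le64S\Lambda.\tag{6}$$

**One short sequence serves every $x$.** Let $P=\lceil128S^3\Lambda\rceil$, and choose the terms of the sequence independently and uniformly. Each term that is read causes an update with conditional probability at least $S^{-2}$. By (6) and Chernoff's bound, the descent for a given $x$ needs more than $P$ terms with probability at most
$$\mathbb P\big(\mathrm{Bin}(P,S^{-2})\le64S\Lambda\big)\le e^{-16S\Lambda}<1/|\mathcal X| .$$
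We may therefore fix $i_1,\dots,i_P$ so that the descent finishes for all $x\in\mathcal X$.

**The sets.** Define
$$T(z,j)=\{i:|\langle a_i,y(z)\rangle|>3\cdot2^{j-2}\},\qquad T_j(x)=T(z_j,j).$$
For an index $i$ that is not bad at the end of level $j$,
$$|u_i(x)|>2^j\ \Longrightarrow\ i\in T_j(x)\ \Longrightarrow\ |u_i(x)|>2^{j-1}.$$
This proves (i). It also proves (ii), since
$$\sum_j4^j|T_j(x)|\le\frac{16}3\sum_iu_i(x)^2+\frac n{S^2}\sum_j4^j\le6Q .$$

**The distribution.** Put $\beta=S^{-5}$. Draw $\tau_1,\dots,\tau_P$ independently. Each equals $0$ with probability $1/(1+2J\beta)$, and takes each of the $2J$ values $\pm2^{j-2}/S$ with probability $\beta/(1+2J\beta)$. Independently, draw a uniform level $j'$. Let $\pi$ be the law of $T(\sum_l\tau_la_{i_l},j')$.

The vector $z_j$ arises from a choice with $t_j+\dots+t_{J-1}$ nonzero values $\tau_l$. Since $2J\le S$ and $P\le129S^3\Lambda$, we have $P\log(1+2J\beta)\le129\Lambda/S$. Hence
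$$\log\frac1{\pi(T_j(x))}\le\log J+\frac{129\Lambda}S+5\log S\sum_{l\ge j}t_l .$$
Multiply by $4^j$ and sum over $j$. We have $\sum_j4^j\le S/3$ and $\sum_j4^j\sum_{l\ge j}t_l\le\frac43\sum_l4^lt_l$, so (6) gives (iii). ∎

### 6.2 A Rademacher Estimate

**Proposition 6.2.** For independent uniform signs $\sigma_i$,
$$\mathbb E\max_{x\in\mathcal X}\Big|\sum_{i=1}^n\sigma_iu_i(x)^2\Big|\le C\sqrt{QS\Lambda\log S}.$$

*Proof.* **A fixed index set.** Let $T\subseteq\{1,\dots,n\}$ be nonempty and put $\xi=\sum_{i\in T}\sigma_ia_i$. Each coordinate satisfies $\mathbb E\exp\big(\xi_l^2/(4K^2|T|)\big)\le\sqrt2$. By Jensen's inequality, the sum of the $s$ largest values $\xi_l^2$ has expectation at most $4K^2|T|s\log(\sqrt2N/s)$. Thus
$$\mathbb E\max_{x\in\mathcal X}|\langle\xi,x\rangle|\le2\sqrt{|T|S\Lambda}.$$

Let $\varphi$ be $L$-Lipschitz with $\varphi(0)=0$. The contraction principle [12, Theorem 4.12] gives
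$$\mathbb E\max_{x\in\mathcal X}\Big|\sum_{i\in T}\sigma_i\varphi(u_i(x))\Big|\le2L\,\mathbb E\max_{x\in\mathcal X}|\langle\xi,x\rangle|\le4L\sqrt{|T|S\Lambda}.\tag{7}$$

**Splitting the square.** For $|u|\le2^J$, write
$$u^2=\min\{u^2,1\}+\sum_j\varphi_j(u),\qquad\varphi_j(u)=\min\{u^2,4^{j+1}\}-\min\{u^2,4^j\}.$$
The function $\varphi_j$ is $2^{j+2}$-Lipschitz, takes values in $[0,3\cdot4^j]$, and vanishes for $|u|\le2^j$. Accordingly,
$$u_i(x)^2=\min\{u_i(x)^2,1\}+g_i(x)+\sum_j\varphi_j(u_i(x))\mathbf 1_{i\in T_j(x)},$$
where $g_i(x)=\sum_j\varphi_j(u_i(x))\mathbf 1_{i\notin T_j(x)}$. We bound the contributions of the three terms separately.

By (7), the first term contributes at most $8\sqrt{nS\Lambda}$.

By Lemma 6.1(i), $\|g(x)\|_2\le\sum_j3\cdot4^j\sqrt n/S\le\sqrt n$. The vectors $g(x)$ do not depend on $\sigma$. So the second term contributes at most $\sqrt{2n\log(2|\mathcal X|)}\le C\sqrt{nS\Lambda}$.

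**The third term.** Put
$$Y_{j,T}=\max_{x\in\mathcal X}\Big|\sum_{i\in T}\sigma_i\varphi_j(u_i(x))\Big| .$$
Changing one sign with index in $T$ changes $Y_{j,T}$ by at most $6\cdot4^j$. By the bounded differences inequality,
$$\mathbb P\big(Y_{j,T}>\mathbb EY_{j,T}+5\cdot4^j\sqrt{|T|t}\big)\le e^{-t}.$$

Let $\Theta\ge0$ be the smallest number such that, for all $j$ and all $T$ with $\pi(T)>0$,
$$Y_{j,T}\le16\cdot2^j\sqrt{|T|S\Lambda}+5\cdot4^j\sqrt{|T|\Big(\log\frac J{\pi(T)}+\Theta\Big)} .$$
By (7) and a union bound with weights $\pi(T)/J$, we have $\mathbb P(\Theta>t)\le e^{-t}$. In particular, $\mathbb E\Theta\le1$.

For every $x\in\mathcal X$, the Cauchy–Schwarz inequality and Lemma 6.1(ii), (iii) now give
$$\begin{aligned}\sum_jY_{j,T_j(x)}&\le\Big(\sum_j4^j|T_j(x)|\Big)^{1/2}\Big[16\sqrt{JS\Lambda}+5\Big(\sum_j4^j\Big(\log\frac J{\pi(T_j(x))}+\Theta\Big)\Big)^{1/2}\Big]\\&\le C\sqrt{QS(\Lambda\log S+\Theta)}.\end{aligned}$$
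The last expression does not depend on $x$. Taking its expectation and using $n\le Q$ completes the proof. ∎

### 6.3 Proof of Theorem 4.2

Now let the $a_i$ be random, and put
$$Z=\max_{x\in\mathcal X}\Big|\sum_{i=1}^n(u_i(x)^2-1)\Big|,\qquad\Gamma=S\Lambda\log S .$$
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net of the sphere. It therefore suffices to show that $Z\le\delta n/2$ with probability at least $1-\eta$.

We have $Q\le2n+Z$. Symmetrization, Proposition 6.2 and Jensen's inequality give $\mathbb EZ\le C\sqrt{\Gamma(2n+\mathbb EZ)}$. Hence
$$\mathbb EZ\le C(\sqrt{n\Gamma}+\Gamma).$$

We use Talagrand's concentration inequality in the following form [7]. Let $Z$ be the maximum of finitely many absolute sums $|\sum_if(a_i)|$, where $\mathbb Ef=0$, $|f|\le b$ and $\mathbb Ef^2\le v$. Then, with probability at least $1-e^{-t}$,
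$$Z\le2\,\mathbb EZ+C(\sqrt{nvt}+bt).$$

Here we may take $b=v=S$, because $u_i(x)^2\le S$ and $\mathbb Eu_i(x)^2=1$. With $t=\log(1/\eta)$, we obtain $Z\le\delta n/2$ as soon as $n\ge C\delta^{-2}(\Gamma+St)$. Since $S\le4K^2s$, this follows from the hypothesis. ∎

### 6.4 Proof of Theorem 4.1(a)

We treat the two terms of the minimum in $\nu$ separately.

*The term $\log k\log(eN/k)$.* Let $s=\min\{N,\lceil40\log(8p/\eta)\rceil\}$, so that $k\le s\le Ck$. Suppose that
$$n\ge C\epsilon^{-2}k\Big(\log k\log\frac{eN}k+\log\frac1\eta\Big).$$
By Theorem 4.2 with $K=1$, the matrix $n^{-1/2}RH$ has the $(s,\epsilon/4)$-RIP with probability at least $1-\eta/2$. If $s=N$, this already covers all vectors. Otherwise, apply Theorem 3.1 with failure probability $\eta/2$.

*The term $\log p$.* We must show that $n\ge C\epsilon^{-2}k^2$ suffices. Fix a unit vector $x$, and put $Y(\omega)=(HDx)_\omega^2$ and $q=\max\{2,k\}$.

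For every $D$, the average $\mathbb E_\omega Y$ equals $1$. For every $\omega$ and $t\ge1$, Khintchine's inequality gives $\mathbb E_DY^t\le(2t)^t$. Jensen's inequality for the probability density $Y$ therefore yields
$$\mathbb E_D(\mathbb E_\omega Y^2)^q\le\mathbb E_D\mathbb E_\omega Y^{q+1}\le(Cq)^q .$$

For independent centered variables $X_i$ and $q\ge2$, Rosenthal's inequality in the form of [14] states that
$$\Big\|\sum_iX_i\Big\|_{L^q}\le C\sqrt q\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+Cq\Big(\sum_i\mathbb E|X_i|^q\Big)^{1/q}.$$
Apply it to $X_i=Y(\omega_i)-1$ conditionally on $D$, and then take the $L^q$ norm in $D$. For $n\ge q^2$, this gives
$$\big\|\,\|Ax\|_2^2-1\big\|_{L^q}\le C\Big(\frac q{\sqrt n}+q^{2/q}\Big(\frac{q^2}n\Big)^{1-1/q}\Big)\le\frac{Cq}{\sqrt n}.$$
If $n\ge C\epsilon^{-2}k^2$, Markov's inequality bounds the failure probability for $x$ by $e^{-q}\le\eta/p$. A union bound over $E$ finishes the proof. ∎

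## 7 Complexity Analysis – Proof of Theorem 4.4

In the given range, $k=\Theta(\log p)$ and $\nu=\Theta((\log N)^2)$.

### 7.1 A Faster Transformation of a Single Point

Corollary 4.3 provides the dimensions $m$ and $n$. The fast Walsh–Hadamard transform applies $A$ with $\mathcal O(N\log N)$ gates.

For $G$ we use the classical grouping method for sign matrices (see [13]). Split the $n$ inputs into groups of at most $\lfloor\log_2m\rfloor$. For each group, compute all of its signed sums, which takes $\mathcal O(m)$ gates. Every output is then a scaled sum of one such value per group. The total is
$$\mathcal O(mn/\log m)=\mathcal O\big((\log p)^2\log N\big),$$
which proves (a).

### 7.2 No Linear Circuit Does Better

Suppose that $GA$ is a $(p,\epsilon,\eta)$-JLE. We first bound both dimensions from below.

Since $\sqrt p\le2^N$, the unit ball of $\mathbb R^N$ contains $\lfloor\sqrt p\rfloor$ points at mutual distances at least $\frac12$. Some realization of $GA$ preserves all their squared distances up to a factor $1\pm\epsilon$. Comparing volumes in $\mathbb R^m$ gives $m=\Omega(\log p)$.

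By Theorem 4.1(c), $n\ge n_0$ for an integer $n_0=\Theta(\log p\,(\log N)^2)=o(N)$. The expected number of repetitions among $\omega_1,\dots,\omega_{n_0}$ is at most $n_0^2/N=o(n_0)$. Let $n'\le N$ be the number of distinct values among all the $\omega_i$. Then $n'\ge n_0/2$ with probability $1-o(1)$.

Condition on such an $R$ and on $D$. Condition also on every column $i$ of $G$ for which $\omega_i$ repeats an earlier value. There remain $mn'$ independent signs in $\sqrt m\,G$. We have
$$GR=\sqrt n\,(GA)DH^{-1},$$
and column $\omega$ of $GR$ is the sum of those columns of $G$ with $\omega_i=\omega$. So each remaining sign is a fixed affine function of the entries of $GA$.

We count the sign patterns for which $GA$ has a circuit with $T\le N^2$ gates. Smaller circuits can be padded to this size. There are at most $(N+T)^{2T+m}$ ways to choose the wiring and the outputs. For each choice, the entries of the computed matrix are polynomials of degree at most $T$ in the $2T$ coefficients. Applying the affine functions above and subtracting $1$ gives $mn'$ polynomials of degree at most $T$. The sign pattern is determined by which of them vanish.

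By Rónyai, Babai and Ganapathy [15], a family of $M$ polynomials of degree at most $\Delta$ in $v$ variables has at most $\binom{M\Delta+v}{v}$ patterns of zeros. The number of sign patterns in question is thus at most
$$(N+T)^{2T+m}(mn'T+2T)^{2T}\le N^{C(T+m)}.$$

Take $T=\lfloor c\,mn'/\log N\rfloor$. Since $n'/\log N\to\infty$, the count is at most $2^{mn'/2}$ for small $c$ and large $N$. With conditional probability at least $1-2^{-mn'/2}$, every circuit for $GA$ therefore has more than
$$T=\Omega\big((\log p)^2\log N\big)$$
gates. This proves (b). ∎

## 8 Discussion

We determined the intermediate dimension of the composed embedding up to constants. For fixed $\epsilon$ and $\eta$, this identifies $p=\exp(\Theta(\sqrt N))$ as the exact limit of an $\mathcal O(N\log N)$ transformation of a single point. There are two further consequences for [3].

- For $\log p=\Theta(N^r)$ with $\frac12<r<1$, a single point costs $\Theta(N^{2r}\log N)$ operations. The simultaneous algorithm of [3] needs only $\mathcal O(N\log N)$ per point. For this matrix, transforming the whole data set is thus provably cheaper per point.
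- The choice $n=\Theta(\epsilon^{-2}k(\log N)^4)$ does not suffice for arbitrarily small $\eta$. For fixed $\epsilon$, $p=1$ and $\log(1/\eta)=(\log N)^5$, it gives $\Theta((\log N)^9)$ rows, whereas Theorem 4.1(c) requires $\Omega((\log N)^{10})$. The conclusions of [3] for fixed $\eta$ are unaffected.

Our results have the following restrictions. The lower bounds use the subspace structure of the Walsh–Hadamard matrix and are proved for sampling with replacement. Theorem 4.4(b) concerns exact evaluation of the particular matrix $GA$ by linear circuits, and says nothing about other JLEs. Finally, the constants have not been optimized.
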